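\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tF}{\tilde{\mathbf{F}}}

\title{Exact Worst-Case Sensitivity\\ of Regularized Tyler Estimators}
\author{Claude}
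\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension $N$, the regularized Tyler estimator (RTE) with parameter $\rho$ converges to a deterministic matrix. The bounds of Kammoun, Couillet, Pascal and Alouini on the stability of this limit deteriorate with the condition number of the population covariance. This article determines how far that dependence can be removed, for centered complex Gaussian or elliptical observations and $m=N(1-\rho)\in[1,N)$. We compute three suprema over all nonsingular covariance matrices: the growth of the normalized limit between two values of $\rho$, the norm of the inverse linearized operator in the central limit theorem, and, when $m\le N-1$, the maximum bias caused by a given fraction of arbitrary outliers. All three are expressed exactly through one explicit function of $m$, which does not otherwise depend on $N$. They are infinite whenever $m$ is an integer. In that case a single outlier changes the shape of the estimate by a factor that is unbounded over covariance matrices, for every sample size $n>m$. In general, the breakdown point taken uniformly over covariance matrices is $(m-\lfloor m\rfloor)/m$.
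\end{abstract}

\section{Introduction}
Adaptive radar and array processing rely on estimates of covariance matrices whose eigenvalues can span many orders of magnitude. The training data are often heavy-tailed and may contain a few spurious samples. Tyler's estimator \cite{tyler} suits this situation because it is affine equivariant: a guarantee on its relative error at one covariance matrix holds at all of them. This applies to its maximum bias \cite{adrover}, to its breakdown point $1/N$ \cite{dumbgen}, and to its finite-sample error \cite{franks,lau}.

Regularized Tyler estimators (RTEs) \cite{chen,pascal,ollila,sun} add a multiple $\rho$ of the identity to Tyler's equation. They can be computed from fewer samples, but equivariance is lost and their properties depend on the unknown covariance. For large dimension $N$, they were analyzed in \cite{couillet,goes,romanov} under bounds on the population spectrum. For fixed $N$, Kammoun, Couillet, Pascal and Alouini \cite{kammoun} identified the limit $\Sg_0(\rho)$ of the RTE and proved a central limit theorem (CLT) around it. Both of their proofs use a contraction estimate, whose guaranteed margin is $\rho$ divided by the condition number of the covariance. This margin is very small for strong clutter or jamming, and it is natural to ask whether the proof or the estimator is responsible.

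The work on robustness leaves the same question open. Set $m=N(1-\rho)$. Tyler and Yi \cite{tyleryi} and Tyler, Yi and Nordhausen \cite{tyn} showed that the RTE is bounded over all data sets when $m<1$, so that it cannot break down. This requires $\rho>1-1/N$. Breakdown for larger $m$ is discussed in \cite{tyn}, and for a different shrinkage scheme in \cite{nikai}, at a fixed clean data set. To our knowledge, no bound on the contamination bias that is uniform in the covariance is available for $m\ge1$.

We answer these questions for centered complex elliptical data and $1\le m<N$. The answer depends on the fractional part $\theta$ of $m$. If $\theta>0$, the condition number can be removed and we find the best constants. If $\theta=0$, no uniform bound exists. Section~\ref{sec:path} gives the sharp inequality between the limits at two values of $\rho$. Section~\ref{sec:lin} gives the exact worst-case norm of the inverse operator in the CLT, and shows that the best uniform contraction margin lies between $\theta(1-\theta)/(m+3)$ and $\theta(1-\theta)/m$. Section~\ref{sec:out} gives the exact worst-case maximum bias curve for $m\le N-1$, together with its finite-sample consequences. Section~\ref{sec:num} evaluates the formulas.

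\textbf{Notation.} Bold lower and upper case letters denote vectors and matrices, $(\cdot)^*$ is the conjugate transpose, and $\mathbf e_1,\dots,\mathbf e_N$ is the canonical basis. The norm $\|\cdot\|$ is Euclidean or spectral, $\preceq$ is the Loewner order, and $\cond(\cdot)$ is the ratio of the extreme eigenvalues. Positive definite matrices are compared in the Thompson metric
\[
d_T(\bX,\bY)=\|\log(\bX^{-1/2}\bY\bX^{-1/2})\|=\min\{c\ge0:\ e^{-c}\bX\preceq\bY\preceq e^{c}\bX\}.
\]
A linear map $\mathcal M$ on Hermitian matrices is \emph{positive} if it preserves positive semidefiniteness. Its norm induced by the spectral norm is $\|\mathcal M\|_{\infty}$, which equals $\|\mathcal M(\bI)\|$ when $\mathcal M$ is positive.

\section{Sensitivity to the regularization parameter}\label{sec:path}
We work with the model of \cite{kammoun}.

\begin{assumption}
The observations $\bx_1,\dots,\bx_n$ are independent copies of $\bx=\Sg_N^{1/2}\bw$, where $\bw\sim\mathcal{CN}(\mathbf 0,\bI_N)$, $N\ge2$ and $\Sg_N\succ0$. The law of $\bx$ is $P$, and the empirical law is $P_n$.
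\end{assumption}

This assumption is in force throughout. For a probability law $G$ on $\mathbb C^N\setminus\{0\}$, let $\bC(G)$ be the positive definite solution, if there is one, of
\begin{equation}\label{eq:rte}
\bC=m\int\frac{\bx\bx^*}{\bx^*\bC^{-1}\bx}\,dG(\bx)+\rho\bI,\qquad m=N(1-\rho).
\end{equation}
There is at most one solution (Lemma~\ref{lem:comp}). The RTE is $\hat\bC_N(\rho)=\bC(P_n)$, and its limit is $\Sg_0(\rho)=\bC(P)$. Only the direction of $\bx$ enters \eqref{eq:rte}. Our results therefore hold for all centered complex elliptical laws without an atom at the origin, and $\Sg_N$ need not be normalized. We assume $1\le m<N$ and write
\[
k=\lfloor m\rfloor,\qquad \theta=m-k,\qquad \bS_m=\Sg_0(\rho)/\rho .
\]
Suprema and infima over $\Sg_N$ run over all positive definite matrices of the fixed size $N$.

\subsection{Review of known results}
The RTE exists almost surely when $m<\min(n,N)$ \cite{pascal,ollila,sun}. This is the only result on RTEs that our proofs take from the literature.

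Set $\bu=\Sg_0^{-1/2}\bx/\|\Sg_0^{-1/2}\bx\|$ and, for Hermitian $\bY$,
\[
\cL(\bY)=m\,\E\big[(\bu^*\bY\bu)\,\bu\bu^*\big].
\]
The $N^2\times N^2$ matrix of $\cL$ is the matrix $\tF$ of \cite[Theorem~8]{kammoun}. That theorem rests on the expansion
\begin{equation}\label{eq:clt}
\Sg_0^{-1/2}\big(\hat\bC_N-\Sg_0\big)\Sg_0^{-1/2}
=(\Id-\cL)^{-1}\Big(\frac mn\sum_{i=1}^n\big(\bu_i\bu_i^*-\E[\bu\bu^*]\big)\Big)+o_p(n^{-1/2}).
\end{equation}
The inverse is controlled in \cite[Lemma~2 and Appendix~E]{kammoun} by
\begin{equation}\label{eq:old}
\|\tF\|\le\|\bI-\rho\Sg_0^{-1}\|\le1-\frac{\rho}{\cond(\Sg_N)} .
\end{equation}
As for the dependence on $\rho$, \cite[Theorem~5.2]{tyn} shows for a class of regularized M-functionals at real elliptical laws that regularization moves the eigenvalue ratios monotonically towards one. It does not bound the speed of this motion.

\subsection{A sharp inequality along the regularization path}
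For an integer $k\ge1$ and $t>0$, define
\begin{equation}\label{eq:phi}
\varphi_k(t)=\int_0^\infty\frac{dv}{(1+v)^{k+1}(1+tv)},\qquad
\psi_k(t)=-\frac{t\varphi_k'(t)}{\varphi_k(t)} .
\end{equation}
The function $\varphi_k$ is strictly decreasing, with $\varphi_k(0^+)=1/k$ and $\varphi_k(1)=1/(k+1)$. For non-integer $m$ there is thus a unique $t(m)\in(0,1)$ such that $\varphi_k(t(m))=1/m$. All our constants are built from
\begin{equation}\label{eq:h}
h(m)=\frac{t(m)}{1-\theta},\qquad
\gamma(m)=\frac{m\,h'(m)}{h(m)}=\frac m{1-\theta}+\frac1{\psi_k(t(m))} .
\end{equation}
On each interval $(k,k+1)$, $h$ increases from $0$ to $\infty$. We set $\gamma(m)=\infty$ at integers.

\begin{lemma}\label{lem:gamma}
For non-integer $m>1$,
\[
\frac{m}{\theta(1-\theta)}\le\gamma(m)\le\frac m{1-\theta}+\frac{k+2}{\theta}\le\frac{m+2}{\theta(1-\theta)} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gamma}.\end{proof}

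\begin{theorem}\label{th:path}
Let $1\le m'<m<N$. Then $\bS_{m'}\preceq\bS_m$ for every $\Sg_N$, and
\[
\sup_{\Sg_N}\lambda_{\max}\big(\bS_{m'}^{-1}\bS_m\big)=
\begin{cases}
h(m)/h(m')&\text{if $[m',m]$ contains no integer,}\\
\infty&\text{otherwise.}
\end{cases}
\]
In the first case the supremum is approached, as $K\to\infty$, by
\begin{equation}\label{eq:extremal}
\Sg_N=\diag\big(K\bI_k,\ 1,\ K^{-1}\bI_{N-k-1}\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

The role of the integers can be read from the identity $\bI-\bS_m^{-1}=m\E[\bu\bu^*]$. It spreads a total mass $m$ over the eigendirections. Each direction holds less than one unit, and its eigenvalue diverges as it fills up. Under \eqref{eq:extremal}, $k$ directions are almost full and the next one holds the remainder $\theta$. This single direction then determines the size of the $k$ leading eigenvalues, and it ceases to do so when it is almost empty or almost full. The main step of the proof, Lemma~\ref{lem:extremal}, is what shows that no other spectrum is more sensitive.

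\section{Sensitivity of the linearized equation}\label{sec:lin}
We can now say how far \eqref{eq:old} can be improved.

\begin{theorem}\label{th:lin}
For $1\le m<N$,
\begin{equation}\label{eq:norm}
\sup_{\Sg_N}\big\|(\Id-\cL)^{-1}\big\|_\infty=1+\gamma(m),
\end{equation}
and
\begin{equation}\label{eq:gap}
\frac{\theta(1-\theta)}{m+3}\le\inf_{\Sg_N}\big(1-\|\tF\|\big)\le\frac{\theta(1-\theta)}{m}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

In this range of $m$, the condition number can therefore be removed from \eqref{eq:old} if and only if $N\rho$ is not an integer.

Theorem~\ref{th:lin} concerns the operator in \eqref{eq:clt}. It does not assert that the covariance in the CLT is unbounded, since the sampling noise may be small in the most amplified direction. Outliers, on the other hand, can excite that direction, as we show next.

\section{Sensitivity to outliers}\label{sec:out}
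\subsection{The maximum bias curve}
Let a fraction $\varepsilon$ of the data come from an arbitrary law $Q$ on $\mathbb C^N\setminus\{0\}$, and put
\[
\Sg_{\varepsilon,Q}=\bC\big((1-\varepsilon)P+\varepsilon Q\big),\qquad
b(\varepsilon)=\sup_{\Sg_N}\,\sup_Q\ d_T\big(\Sg_0(\rho),\Sg_{\varepsilon,Q}\big).
\]
The distance is taken to be infinite if $\Sg_{\varepsilon,Q}$ does not exist. The reference point is $\Sg_0(\rho)$, so $b$ measures the effect of the outliers alone and excludes the shrinkage bias.

We first show that outliers cannot inflate the estimate much, whatever the value of $\theta$.

\begin{theorem}\label{th:up}
Let $1\le m<N$ and $0\le\varepsilon<1/m$. For all $\Sg_N$ and $Q$, the matrix $\Sg_{\varepsilon,Q}$ exists and
\[
\Sg_{\varepsilon,Q}\preceq(1-m\varepsilon)^{-2}\,\Sg_0(\rho).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:up}.\end{proof}

The larger effect goes in the other direction. Outliers lower the weight of the clean data in \eqref{eq:rte} from $m$ to $(1-\varepsilon)m$, and this can shrink the leading eigenvalues. For $0\le\varepsilon<\theta/m$, define
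\[
H(\varepsilon)=\frac{h(m)}{h((1-\varepsilon)m)} .
\]

\begin{theorem}\label{th:bias}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item If $1\le m\le N-1$, that is, $1/N\le\rho\le1-1/N$, then
\[
b(\varepsilon)=\begin{cases}\log H(\varepsilon)&\text{if }\varepsilon<\theta/m,\\ \infty&\text{if }\varepsilon\ge\theta/m.\end{cases}
\]
For $\varepsilon<\theta/m$, the distortion of the shape satisfies
\[
\frac{H(\varepsilon)}{1-m\varepsilon}\le\sup_{\Sg_N,\,Q}\cond\big(\Sg_0^{-1}\Sg_{\varepsilon,Q}\big)\le\frac{H(\varepsilon)}{(1-m\varepsilon)^2}.
\]
\item If $N-1<m<N$, then $b(\varepsilon)\le\log H(\varepsilon)$ for $\varepsilon<\theta/m$, and $b(\varepsilon)=\infty$ for $\varepsilon>\theta/m$.
\end{enumerate}
In particular, $\inf\{\varepsilon>0:b(\varepsilon)=\infty\}=\theta/m$ for all $1\le m<N$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

For non-integer $m<N-1$, the slope of $b$ at the origin is $\gamma(m)$. At any fixed $\Sg_N$, Theorem~\ref{th:up} and the bound $\Sg_{\varepsilon,Q}\succeq\rho\bI$ show that the breakdown point is at least $1/m$, which exceeds Tyler's value $1/N$. Uniformly over $\Sg_N$, it is only $\theta/m$. This tends to $1/N$ as $\rho\to0$, but it vanishes at each of $\rho=1/N,2/N,\dots,(N-1)/N$.

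\subsection{Finite samples}
Both sides of the threshold $\theta/m$ are visible in samples. Above it, a two-level spectrum is enough. The mechanism is the subspace condition for existence in \cite{ollila,sun}, which for $\rho=0$ also underlies subspace recovery by Tyler's estimator \cite{zhang,lerman}. Let $Q_0$ be the point mass at $\mathbf e_N$.

\begin{theorem}\label{th:collapse}
Let $1\le m<N$ and $\theta/m<\varepsilon<1/m$. Take $\Sg_N=\diag(K\bI_k,\bI_{N-k})$, fix $n>m$ and $\bw_1,\dots,\bw_n$, and let $K\to\infty$. Let $G$ be either $P$ or $P_n$. Then, almost surely:
\begin{enumerate}
\item $\bC((1-\varepsilon)G+\varepsilon Q_0)$ exists for large $K$, and both it and its inverse remain bounded;
\item $\lambda_{\min}(\bC(G))\le1$ and $\|\bC(G)\|\to\infty$.
\end{enumerate}
If $G=P_n$ or $k\ge2$, then $\|\bC(G)\|\ge c\max(\sqrt K,\theta K)$, with $c>0$ independent of $K$.
\end{theorem}
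\begin{proof}See Appendix~\ref{app:collapse}.\end{proof}

For integer $m$ we may take $\varepsilon=1/(n+1)$. Appending the single observation $\mathbf e_N$ then reduces the condition number of the RTE from at least $c\sqrt K$ to a quantity that stays bounded as $K\to\infty$. For $n>N$, the relative effect of the same observation on the shape of Tyler's estimator does not depend on $K$, by equivariance.

Below the threshold, the population bound holds for all covariances and all outliers, including outliers chosen after seeing the sample.

\begin{theorem}\label{th:sample}
Fix $N$, a non-integer $m\in(1,N)$, $0\le\varepsilon<\theta/m$ and $\eta>0$. On an event whose probability tends to one as $n\to\infty$, uniformly in $\Sg_N$, the matrix $\bC((1-\varepsilon)P_n+\varepsilon Q)$ exists for every $Q$ and
\[
d_T\Big(\Sg_0(\rho),\ \bC\big((1-\varepsilon)P_n+\varepsilon Q\big)\Big)\le\log H(\varepsilon)+\eta .
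\]
If $m<N-1$, no constant smaller than $\log H(\varepsilon)$ has this property for all $\eta>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sample}.\end{proof}

\section{Numerical illustration}\label{sec:num}
The values in this section are evaluations of the formulas above, and no simulation is involved.

\subsection{The range $1<m<2$}
Here $\varphi_1(t)=(1-t+t\log t)/(1-t)^2$, which gives the following rounded values.
\begin{center}
\begin{tabular}{c|ccccc}
$t(m)$&0.01&0.1&0.25&0.5&0.9\\\hline
$m$&1.038&1.209&1.394&1.629&1.932\\
$h(m)$&0.0104&0.126&0.413&1.349&13.3\\
$\gamma(m)$&36.1&9.8&7.5&8.3&31.6
\end{tabular}
\end{center}
Take $m\approx1.629$ and any $N\ge3$. Outlier fractions of about $14.4\%$, $25.8\%$ and $36.3\%$ produce worst-case factors $H$ of about $3.3$, $10.7$ and $130$. The factor is infinite from $\theta/m\approx38.6\%$ on, although $1/m\approx61.4\%$.

\subsection{Choice of $\rho$}
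The choice $\rho=1/2$ with $N$ even, used in most experiments of \cite{kammoun}, makes $m$ an integer. Then $b(\varepsilon)=\infty$ for every $\varepsilon>0$. This does not conflict with those experiments, which use clean data and fixed covariances.

A small change of $\rho$ restores a uniform guarantee. For $N=16$, the choice $\rho=15/32$ gives $m=8.5$ and a uniform breakdown point of $1/17$. Lemma~\ref{lem:gamma} then yields $34\le\gamma\le37$ and, after integration, $1.40\le H(0.01)\le1.47$.

\section{Conclusions}
For complex elliptical data and $1\le m<N$, the worst-case stability of the limit of the RTE is governed by the single function $h$. Bounds free of the condition number exist exactly when $N\rho$ is not an integer. The worst cases are approached only as the condition number diverges, so they matter for strongly ill-conditioned problems. For such problems the results support keeping $m$ away from the integers: at half-integers the sensitivity $\gamma(m)$ is between $4m$ and $4m+3$. We have not determined the exact maximum bias for $\rho<1/N$, nor the constants for real-valued data.

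\appendices

\section{Preliminary lemmas}
For a finite measure $\mu$ on $\mathbb C^N\setminus\{0\}$ and $\bX\succ0$, set
\[
\Phi_\mu(\bX)=\int\frac{\bx\bx^*}{\bx^*\bX^{-1}\bx}\,d\mu,\qquad T_\mu(\bX)=\bI+\Phi_\mu(\bX).
\]
The integrand depends only on $\bx/\|\bx\|$ and is at most $\bX$. The map $\Phi_\mu$ is smooth, order preserving and homogeneous of degree one. Let $\bS(\mu)$ denote a fixed point of $T_\mu$. Then $\bC(G)=\rho\bS(mG)$ and $\bS_m=\bS(mP)$. The first lemma is a matrix form of the monotonicity argument of \cite{yates}.

\begin{lemma}\label{lem:comp}
Let $\bX\succ0$. If $T_\mu(\bX)\preceq\bX$, then $\bS(\mu)$ exists and $\bI\preceq\bS(\mu)\preceq\bX$. If $\bS(\mu)$ exists and $\bX\preceq T_\mu(\bX)$, then $\bX\preceq\bS(\mu)$. In particular, $\bS(\mu)$ is unique. If it exists and $\mu'\le\mu$, then $\bS(\mu')$ exists and $\bS(\mu')\preceq\bS(\mu)$.
\end{lemma}
\begin{proof}
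In the first case the iterates of $T_\mu$ from $\bX$ decrease and stay above $\bI$, so they converge to a fixed point. In the second, let $c$ be minimal with $\bX\preceq c\bS(\mu)$. If $c>1$, then $\bX\preceq T_\mu(c\bS(\mu))=c\bS(\mu)-(c-1)\bI$, contradicting minimality. The last claim follows from $T_{\mu'}(\bS(\mu))\preceq\bS(\mu)$.
\end{proof}

Since $T_{mP}(c\Sg_N)=\bI+c(m/N)\Sg_N\preceq c\Sg_N$ for large $c$, the matrix $\bS_m$ exists for all $m<N$.

Given $\bS=\bS(\mu)$, put $\bR=\bS^{-1}$, $\bu=\bS^{-1/2}\bx/\|\bS^{-1/2}\bx\|$ and $\cL_\mu(\bY)=\int(\bu^*\bY\bu)\bu\bu^*d\mu$. This map is positive and self-adjoint for the trace inner product. The fixed-point equation reads
\begin{equation}\label{eq:white}
\cL_\mu(\bI)=\int\bu\bu^*d\mu=\bI-\bR .
\end{equation}
Hence $\|\cL_\mu\|_\infty<1$, and $(\Id-\cL_\mu)^{-1}=\sum_{j\ge0}\cL_\mu^j$ is positive.

\begin{lemma}\label{lem:diff}
Let $\mu_\sigma$ be a family of finite measures that is affine in $\sigma$, with derivative $\dot\mu$. If $\bS(\mu_\sigma)$ exists at some $\sigma$, then it exists and is smooth nearby. The matrix $\bY=\bS^{-1/2}\dot\bS\bS^{-1/2}$ satisfies
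\[
\bY-\cL_{\mu_\sigma}(\bY)=\int\bu\bu^*d\dot\mu,\qquad \tr(\bR\bY)=\int d\dot\mu .
\]
\end{lemma}
\begin{proof}
The derivative of $T_{\mu_\sigma}$ at $\bS$ sends $\bS^{1/2}\bY\bS^{1/2}$ to $\bS^{1/2}\cL_{\mu_\sigma}(\bY)\bS^{1/2}$. The implicit function theorem therefore applies and gives the first identity. The second is its trace, by \eqref{eq:white} and self-adjointness.
\end{proof}

We next collect some Gaussian moments. Let $\bD=\diag(d_1,\dots,d_N)$ with $d_1\ge\dots\ge d_N>0$, and let $\bu=\bD^{1/2}\bw/\|\bD^{1/2}\bw\|$. Define
\[
p_i=\E|u_i|^2,\qquad q_{ij}=\E|u_i|^2|u_j|^2,\qquad\bPi=\E[\bu\bu^*]=\diag(p_i).
\]
In the notation of \cite{kammoun}, $p_i=d_i\alpha_i$ and $q_{ij}=d_id_j\beta_{i,j}$. We have $\sum_ip_i=1$ and $\sum_jq_{ij}=p_i$. These moments are invariant under scaling of $\bD$, and they extend continuously to nonzero $\bD\succeq0$ by bounded convergence. In particular, for fixed $N$,
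\begin{equation}\label{eq:vanish}
p_i\to0\quad\Longleftrightarrow\quad d_i/d_1\to0 .
\end{equation}
On $v>0$, set
\[
f_i(v)=\frac{d_iv}{1+d_iv},\qquad d\nu=\frac{dv}{v\prod_j(1+d_jv)} .
\]

\begin{lemma}\label{lem:gauss}
We have $p_i=\int f_i\,d\nu$ and $q_{ij}=(1+1_{\{i=j\}})\int f_if_j\,d\nu$. For all $i,j$,
\begin{equation}\label{eq:corr}
\int f_if_j\,d\nu\ge\frac{q_{11}}{2p_1^2}\,p_ip_j\ge\frac12p_ip_j .
\end{equation}
For all $\bY\succeq0$,
\begin{equation}\label{eq:doeblin}
\E\big[(\bu^*\bY\bu)\bu\bu^*\big]\succeq\tfrac12\tr(\bPi\bY)\,\bPi .
\end{equation}
\end{lemma}
\begin{proof}
As in \cite[Appendices~C and~D]{kammoun}, use $a^{-1}=\int_0^\infty e^{-va}dv$ and $a^{-2}=\int_0^\infty ve^{-va}dv$ with $a=\bw^*\bD\bw$. Weighting the law of $\bD^{1/2}\bw$ by $e^{-va}$ gives $\prod_j(1+d_jv)^{-1}$ times the centered complex Gaussian law with covariance $\boldsymbol\Gamma/v$, where $\boldsymbol\Gamma=\diag(f_i(v))$. Its second and fourth moments yield
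\[
\bPi=\int\boldsymbol\Gamma\,d\nu,\qquad
\E\big[(\bu^*\bY\bu)\bu\bu^*\big]=\int\big(\tr(\boldsymbol\Gamma\bY)\boldsymbol\Gamma+\boldsymbol\Gamma\bY\boldsymbol\Gamma\big)d\nu .
\]
The formulas for $p_i$ and $q_{ij}$ follow.

The functions $f_i/f_1$, $f_j/f_1$ and $f_1$ are nonnegative and nondecreasing. Under the probability measure $f_1d\nu/p_1$, their means are $p_i/p_1$, $p_j/p_1$ and $q_{11}/(2p_1)$. By Chebyshev's association inequality, the mean of their product is at least the product of their means. This is the first inequality in \eqref{eq:corr}. The second is Jensen's inequality $q_{11}\ge p_1^2$.

For \eqref{eq:doeblin}, discard $\boldsymbol\Gamma\bY\boldsymbol\Gamma\succeq0$. What remains is diagonal, with $i$-th entry $\sum_jY_{jj}\int f_if_jd\nu\ge\frac12p_i\tr(\bPi\bY)$.
\end{proof}

By unitary invariance, \eqref{eq:doeblin} holds for the direction $\bu$ of any nondegenerate centered circular complex Gaussian vector, with $\bPi=\E[\bu\bu^*]$.

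\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}
Apply Lemma~\ref{lem:gauss} in dimension $k+1$, with $\bD=\diag(1,\dots,1,t)$ and $t=t(m)$. Then
\begin{equation}\label{eq:model}
p_1=\varphi_k(t)=\frac1m,\qquad p_{k+1}=\frac\theta m,\qquad \frac{q_{1,k+1}}{p_1}=\psi_k(t).
\end{equation}
With $V=|u_{k+1}|^2$, Jensen's inequality gives $kq_{1,k+1}=\E[V(1-V)]\le k\theta/m^2$. Thus $\psi_k(t)\le\theta/m$.

Next, $q_{1j}\le q_{11}/2$ for $j\ne1$, so $p_1=\sum_jq_{1j}\le(k+2)q_{11}/2$. By \eqref{eq:corr}, $q_{1,k+1}\ge p_{k+1}/(k+2)$, that is, $\psi_k(t)\ge\theta/(k+2)$. Substituting both bounds in \eqref{eq:h} proves the lemma.

\section{Proof of Theorem~\ref{th:path}}\label{app:path}
\subsection{An extremal property of the spectrum $(1,\dots,1,t,0,\dots,0)$}
\begin{lemma}\label{lem:extremal}
In the setting of Lemma~\ref{lem:gauss}, let $1\le k\le N-1$ and $t>0$. If $p_1\le\varphi_k(t)$, then
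\[
\frac1{p_1}\sum_{j>k}q_{1j}\ge\psi_k(t).
\]
\end{lemma}
\begin{proof}
Normalize $d_1=1$, and put
\[
g(v)=\frac1{(1+v)\prod_{j\le k}(1+d_jv)},\qquad W(v)=\prod_{j>k}(1+d_jv).
\]
Since $\sum_{j>k}f_j=vW'/W$, Lemma~\ref{lem:gauss} gives
\[
p_1=\int_0^\infty\frac gW\,dv,\qquad\sum_{j>k}q_{1j}=-\int_0^\infty vg\,\Big(\frac1W\Big)'dv .
\]

We first merge the last $N-k$ directions into one, by a single-crossing argument in the spirit of \cite{karlin}. There is a unique $\tau>0$ with $\int g(v)(1+\tau v)^{-1}dv=p_1$. Let $\Delta(v)=1/W(v)-1/(1+\tau v)$, so that $\int g\Delta\,dv=0$. The sign of $\Delta$ is that of $\tau-(W(v)-1)/v$, which is nonincreasing in $v$. Hence there is $v_0>0$ such that $\Delta\ge0$ on $(0,v_0)$ and $\Delta\le0$ on $(v_0,\infty)$.

The function $\chi=-vg'/g$ is increasing, and $vg\Delta$ vanishes at $0$ and at $\infty$. Integrating by parts and using $\int g\Delta\,dv=0$, we get
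\[
-\int vg\Delta'\,dv=\int(1-\chi)g\Delta\,dv=\int\big(\chi(v_0)-\chi(v)\big)g\Delta\,dv\ge0 .
\]
Consequently, with $z=\tau v$,
\begin{equation}\label{eq:mean}
\frac1{p_1}\sum_{j>k}q_{1j}\ \ge\ \frac1{p_1}\int\frac{\tau v\,g(v)}{(1+\tau v)^2}dv
=\frac{\int\frac z{1+z}\,\frac{g(z/\tau)}{1+z}\,dz}{\int\frac{g(z/\tau)}{1+z}\,dz}.
\end{equation}

We now equalize the first $k$ directions. Let $g_0(v)=(1+v)^{-k-1}$. By \eqref{eq:phi}, $\psi_k(t)$ is the last ratio in \eqref{eq:mean} with $g(z/\tau)$ replaced by $g_0(z/t)$. Since $g\ge g_0$, we have $\varphi_k(\tau)\le p_1\le\varphi_k(t)$, and so $\tau\ge t$. The quotient $g(z/\tau)/g_0(z/t)$ is a product of $k+1$ factors $(1+z/t)/(1+cz/\tau)$ with $0<c\le1$, each nondecreasing in $z$. As $z/(1+z)$ is increasing, Chebyshev's association inequality shows that the ratio in \eqref{eq:mean} is at least $\psi_k(t)$.
\end{proof}

\subsection{Upper bound}
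The inequality $\bS_{m'}\preceq\bS_m$ follows from Lemma~\ref{lem:comp}. By unitary equivariance, take $\Sg_N=\diag(\lambda_i)$ with $\lambda_1\ge\dots\ge\lambda_N$. By uniqueness, $\bS_m$ commutes with every unitary matrix that commutes with $\Sg_N$. So $\bS_m=\diag(s_i)$, and $\bu$ is as in Lemma~\ref{lem:gauss} with $d_i=\lambda_i/s_i$. Equation \eqref{eq:white} becomes
\begin{equation}\label{eq:diag}
r_i:=1/s_i=1-mp_i>0 .
\end{equation}
We have $p_i>p_j$ exactly when $d_i>d_j$, and $\lambda_i=d_i/(1-mp_i)$. The sequences $\lambda_i$, $d_i$, $p_i$ and $s_i$ are therefore ordered alike.

Let $y_i=\frac{d}{dm}\log s_i$. By Lemma~\ref{lem:diff} and the positivity of $(\Id-\cL)^{-1}$,
\begin{equation}\label{eq:y}
y_i=p_i+m\sum_jq_{ij}y_j>0,\qquad\sum_jr_jy_j=1 .
\end{equation}
By Lemma~\ref{lem:gauss}, the first equation can be written
\[
y_i=\frac{\int f_i\,\big(1+m\sum_jf_jy_j\big)\,d\nu}{1-m\int f_i^2\,d\nu}.
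\]
The denominator is positive because $m\int f_i^2d\nu<mp_i<1$. Since $f_1\ge\dots\ge f_N$, it follows that $y_1\ge\dots\ge y_N$. This is the counterpart in our setting of the monotonicity in \cite[Theorem~5.2]{tyn}.

Suppose that $m$ is not an integer. By \eqref{eq:diag}, $\sum_{j\le k+1}r_j\ge k+1-m=1-\theta$. The second equation in \eqref{eq:y} then gives
\begin{equation}\label{eq:y1}
y_{k+1}\le\frac1{1-\theta}.
\end{equation}
For $i=1$, the first equation in \eqref{eq:y} is equivalent to
\begin{equation}\label{eq:node}
r_1y_1+m\sum_jq_{1j}(y_1-y_j)=p_1 .
\end{equation}
All terms on the left are nonnegative, so $m(y_1-y_{k+1})\sum_{j>k}q_{1j}\le p_1$. Since $p_1<1/m=\varphi_k(t(m))$, Lemma~\ref{lem:extremal} yields
\begin{equation}\label{eq:y2}
y_1-y_{k+1}\le\frac1{m\,\psi_k(t(m))}.
\end{equation}
Adding \eqref{eq:y1} and \eqref{eq:y2}, we obtain
\begin{equation}\label{eq:ybound}
0<y_i\le y_1\le\gamma(m)/m=h'(m)/h(m).
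\end{equation}
If $[m',m]$ contains no integer, integration gives $\bS_m\preceq(h(m)/h(m'))\,\bS_{m'}$.

\subsection{Sharpness}
Fix a non-integer $m$, take \eqref{eq:extremal}, and let $K\to\infty$. Since $mp_j<1$ for $j\le k$, we have $(N-k)mp_{k+1}\ge\theta$. By \eqref{eq:vanish}, $d_{k+1}/d_1$ stays away from zero. The identity
\begin{equation}\label{eq:s1}
s_1=K\,s_{k+1}\,d_{k+1}/d_1
\end{equation}
and the bound $s_{k+1}\ge1$ show that $s_1\to\infty$. Hence $mp_1=\dots=mp_k\to1$.

It follows that $\limsup mp_{k+1}\le\theta<1$, so $s_{k+1}$ is bounded. For $j>k+1$ we get $d_j/d_1\le d_j/d_{k+1}\le s_{k+1}/K\to0$, and thus $p_j\to0$. Therefore $mp_{k+1}\to\theta$ and $s_{k+1}\to1/(1-\theta)$. By continuity of $p_1$, every limit point $\tau$ of $d_{k+1}/d_1$ satisfies $\varphi_k(\tau)=1/m$, so $d_{k+1}/d_1\to t(m)$. With \eqref{eq:s1},
\begin{equation}\label{eq:limit}
\frac{s_1}K\to h(m),\qquad s_{k+1}\to\frac1{1-\theta},\qquad s_j\to1\quad(j>k+1).
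\end{equation}
Applying \eqref{eq:limit} at $m$ and at $m'$ proves the first case of the theorem.

If $[m',m]$ contains an integer $j$, it contains an interval $(j,j+\eta)$ or $(j-\eta,j)$ lying in $(1,N)$. On such an interval the ratios of values of $h$ are unbounded. The first case and the monotonicity of $\bS_m$ then show that the supremum is infinite.

\section{Proof of Theorem~\ref{th:lin}}\label{app:lin}
Keep the notation of Appendix~\ref{app:path}, and let $\bY=\diag(y_i)$. We have $(\Id-\cL)(\bI)=\bR$, $(\Id-\cL)(\bY)=\bPi$ and $\bR+m\bPi=\bI$. Therefore
\[
\|(\Id-\cL)^{-1}\|_\infty=\|(\Id-\cL)^{-1}(\bI)\|=\|\bI+m\bY\|=1+my_1 .
\]

Let $\theta>0$. The upper bound in \eqref{eq:norm} is \eqref{eq:ybound}. Along \eqref{eq:extremal}, the $y_j$ are bounded, $y_1=\dots=y_k$, and $r_1\to0$. For $j>k+1$ we have $q_{1j}\le p_j\to0$ and $y_j\le p_j(1+my_1)\to0$. The identity $\sum_jr_jy_j=1$ thus gives $y_{k+1}\to1/(1-\theta)$. Equations \eqref{eq:node} and \eqref{eq:model} give $y_1-y_{k+1}\to1/(m\psi_k(t(m)))$. So $my_1\to\gamma(m)$, which proves \eqref{eq:norm}.

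The matrix $\tF$ is positive semidefinite, and $\|\tF\|$ is the largest eigenvalue of $\cL$ on Hermitian matrices. Hence
\begin{equation}\label{eq:eig}
(1-\|\tF\|)^{-1}\le\|(\Id-\cL)^{-1}\|_\infty .
\end{equation}
By Lemma~\ref{lem:gamma}, $1+\gamma(m)\le(m+3)/(\theta(1-\theta))$. This gives the lower bound in \eqref{eq:gap}. For the upper bound, take the Rayleigh quotient at $\mathbf A=m\bPi$ and apply Jensen's inequality:
\begin{equation}\label{eq:ray}
\|\tF\|\ge\frac{m\,\E(\bu^*\mathbf A\bu)^2}{\tr\mathbf A^2}\ge\frac{\tr\mathbf A^2}m .
\end{equation}
Along \eqref{eq:extremal}, the right-hand side tends to $(k+\theta^2)/m=1-\theta(1-\theta)/m$.

Let $\theta=0$ and $\Sg_N=\diag(K\bI_k,\bI_{N-k})$. Theorem~\ref{th:collapse}, whose proof does not use the present theorem, gives $s_1=\dots=s_k\to\infty$. Then $\tr\mathbf A^2\ge k(1-1/s_1)^2\to m$. By \eqref{eq:ray}, $\|\tF\|\to1$, and by \eqref{eq:eig} the supremum in \eqref{eq:norm} is infinite.

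\section{Proof of Theorem~\ref{th:up}}\label{app:up}
Let $\delta=m\varepsilon<1$ and $\mu_\sigma=(m-\sigma)P+\sigma Q$ for $0\le\sigma\le\delta$. Consider a value of $\sigma$ at which $\bS=\bS(\mu_\sigma)$ exists. This matrix need not commute with $\Sg_N$. In the notation of Lemma~\ref{lem:diff}, put $\bPi=\int\bu\bu^*dP$ and $\bG=\int\bu\bu^*dQ$. Both are positive semidefinite with unit trace, and
\begin{equation}\label{eq:three}
\bR+(m-\sigma)\bPi+\sigma\bG=\bI,\qquad\bY-\cL_{\mu_\sigma}(\bY)=\bG-\bPi,\qquad\tr(\bR\bY)=0 .
\end{equation}

We split off a rank-one part of $\cL_{\mu_\sigma}$, as in Doeblin's argument for Markov chains. Let $c=(m-\sigma)/2$ and
\[
\mathcal M(\bX)=\cL_{\mu_\sigma}(\bX)-c\tr(\bPi\bX)\bPi .
\]
Under $P$, $\bu$ is the direction of a Gaussian vector, so $\mathcal M$ is positive by \eqref{eq:doeblin}. Also $\mathcal M(\bI)=\bI-\bR-c\bPi\prec\bI$, so $\sum_j\mathcal M^j$ converges. The second equation in \eqref{eq:three} becomes
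\[
\bY-\mathcal M(\bY)=\bG+\big(c\tr(\bPi\bY)-1\big)\bPi .
\]
If $c\tr(\bPi\bY)\ge1$, applying $\sum_j\mathcal M^j$ would give $\bY\succeq\bG$. Then $\tr(\bR\bY)>0$, contrary to \eqref{eq:three}. Hence
\[
\bY-\mathcal M(\bY)\preceq\bG\preceq\bI .
\]

Let $y=\lambda_{\max}(\bY)$, with unit eigenvector $\mathbf v$. Since $\mathcal M(\bY)\preceq y\mathcal M(\bI)$, we obtain $y\,\mathbf v^*(\bR+c\bPi)\mathbf v\le1$. The first equation in \eqref{eq:three} gives
\[
\bR+c\bPi\succeq\tfrac12(\bI-\sigma\bG)\succeq\tfrac12(1-\sigma)\bI .
\]
Thus $y\le2/(1-\sigma)$. Equivalently, the derivative of $(1-\sigma)^2\bS(\mu_\sigma)$ is negative semidefinite.

On any interval of existence starting at $0$, we therefore have $\bI\preceq\bS(\mu_\sigma)\preceq(1-\sigma)^{-2}\bS_m$. By compactness and continuity, a fixed point also exists at the right endpoint of the interval. By Lemma~\ref{lem:diff}, it continues beyond that endpoint unless the endpoint is $\delta$. So existence and the bound hold on all of $[0,\delta]$.

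\section{Proof of Theorem~\ref{th:bias}}\label{app:bias}
Write $\delta=m\varepsilon$, $m'=m-\delta$, $H=H(\varepsilon)$ and $\tilde\bS=\bS(m'P+\delta Q)=\Sg_{\varepsilon,Q}/\rho$.

\emph{Upper bounds.} Let $\delta<\theta$. Lemma~\ref{lem:comp} and Theorems~\ref{th:path} and~\ref{th:up} give
\begin{equation}\label{eq:sandwich}
H^{-1}\bS_m\preceq\bS_{m'}\preceq\tilde\bS\preceq(1-\delta)^{-2}\bS_m .
\end{equation}
Integrating the lower bound of Lemma~\ref{lem:gamma} yields
\begin{equation}\label{eq:Hlow}
H\ge\frac\theta{\theta-\delta}\cdot\frac{1-\theta+\delta}{1-\theta}\ge(1-\delta)^{-2},
\end{equation}
because each of the two factors is at least $1/(1-\delta)$. All the upper bounds in the theorem follow.

\emph{Lower bounds for $\delta<\theta$ and $m\le N-1$.} Here $N\ge k+2$. Take \eqref{eq:extremal} and $Q=Q_0$. By uniqueness and symmetry, $\tilde\bS=\diag(\tilde s_i)$ with $\tilde s_1=\dots=\tilde s_k$. Let $\tilde d_i=\lambda_i/\tilde s_i$, and let $\tilde p_i$ be the corresponding moments. By \eqref{eq:white},
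\[
1-1/\tilde s_i=m'\tilde p_i+\delta\,1_{\{i=N\}} .
\]
By \eqref{eq:sandwich} and \eqref{eq:limit}, $\tilde d_1$ and $\tilde d_{k+1}$ stay in a compact subset of $(0,\infty)$ as $K\to\infty$, whereas $\tilde d_j\le1/K$ for $j>k+1$. So $\tilde p_j\to0$ for $j>k+1$. Also $\tilde s_1\to\infty$, whence $m'\tilde p_1\to1$ and $m'\tilde p_{k+1}\to m'-k$.

As in the derivation of \eqref{eq:limit}, it follows that $\tilde s_{k+1}\to1/(k+1-m')$ and $\tilde d_{k+1}/\tilde d_1\to t(m')$. Thus $\tilde s_1/K\to h(m')$, and $s_1/\tilde s_1\to H$. This proves $b(\varepsilon)\ge\log H$. Moreover $\tilde s_N\ge1/(1-\delta)$ while $s_N\to1$, which proves the lower bound on the distortion of the shape.

\emph{Infinite values.} The function $b$ is nondecreasing, since part of $P$ can be moved into $Q$. Theorem~\ref{th:collapse} with $G=P$ therefore gives $b(\varepsilon)=\infty$ for every $\varepsilon>\theta/m$. If $\theta>0$ and $m\le N-1$, then $H(\varepsilon)\to\infty$ as $\varepsilon\uparrow\theta/m$, so $b(\theta/m)=\infty$ as well.

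\section{Proof of Theorem~\ref{th:collapse}}\label{app:collapse}
Let $\delta=m\varepsilon<1$ and $m'=m-\delta\in(0,k)$. The subscripts $\parallel$ and $\perp$ denote components in $V=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_k)$ and in $V^\perp$.

\emph{Contaminated data.} Let $G_\infty$ be the law of $\bw_\parallel$ if $G=P$, and the empirical law of the $\bw_{i,\parallel}$ if $G=P_n$. On the $k$-dimensional space $V$, the map $T_{m'G_\infty}$ has a fixed point $\bX_\parallel$. In the first case it is $k(k-m')^{-1}\bI_k$. In the second it is a multiple of an RTE in dimension $k$, which exists almost surely since $m'<\min(n,k)$.

Put $\bX=2\diag(\bX_\parallel,(1-\delta)^{-1}\bI_{N-k})$. A blockwise computation gives $T_{m'G_\infty+\delta Q_0}(\bX)\preceq\bX-\bI$. As $K\to\infty$, the direction of $\bx$ tends to that of $\bw_\parallel$. By bounded convergence, $T_{m'G+\delta Q_0}(\bX)\preceq\bX$ for large $K$. Lemma~\ref{lem:comp} then gives existence and $\bI\preceq\bS(m'G+\delta Q_0)\preceq\bX$.

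\emph{Clean data.} Let $\bS=\bS(mG)$. The trace of \eqref{eq:white} gives $\tr\bS^{-1}=N\rho$, so $\lambda_{\min}(\rho\bS)\le1$. Let $\mathbf E$ be the orthogonal projector onto $\bS^{-1/2}V$. Since $\bS\succeq\bI$,
\[
1-\|\mathbf E\bu\|^2\le\frac{\|\bS^{-1/2}\bx_\perp\|^2}{\|\bS^{-1/2}\bx\|^2}\le\|\bS\|\frac{\|\bx_\perp\|^2}{\|\bx\|^2}.
\]
Set $\xi=\int\|\bx_\perp\|^2/\|\bx\|^2\,dG$. Multiplying \eqref{eq:white} by $\mathbf E$ and taking traces, we get
\[
k-\frac k{\|\bS\|}\ge\tr\big(\mathbf E(\bI-\bS^{-1})\big)\ge m-m\xi\|\bS\| .
\]
Hence $m\xi\|\bS\|\ge\theta+k/\|\bS\|$, and
\[
\|\bS\|\ge\max\Big(\sqrt{\frac k{m\xi}},\ \frac\theta{m\xi}\Big).
\]
By bounded convergence, $\xi\to0$. Moreover $K\xi$ is at most the mean of $\|\bw_\perp\|^2/\|\bw_\parallel\|^2$. This mean is almost surely finite for a sample, and it is finite for the Gaussian law when $k\ge2$. The remaining claims follow.

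\section{Proof of Theorem~\ref{th:sample}}\label{app:sample}
We first show that, for fixed $L,\zeta>0$, the event
\begin{equation}\label{eq:event}
e^{-\zeta}\Phi_P(\bX)\preceq\Phi_{P_n}(\bX)\preceq e^{\zeta}\Phi_P(\bX)\quad\text{for all $\bX$ with }d_T(\bX,\bS_m)\le L
\end{equation}
has probability tending to one uniformly in $\Sg_N$. For $n\ge N$, both maps almost surely take positive definite values. They are order preserving and homogeneous, hence $1$-Lipschitz for $d_T$. The ball in \eqref{eq:event} is isometric to the ball of radius $L$ around $\bI$, so it has a $\zeta/3$-net whose size does not depend on $\Sg_N$. It is thus enough to treat one $\bX$ in the ball, with $\zeta/3$ in place of $\zeta$.

Take $\Sg_N$ diagonal and $\bD$ as in Appendix~\ref{app:path}. The matrix $\mathbf M=\Sg_N^{1/2}\bX^{-1}\Sg_N^{1/2}$ satisfies $e^{-L}\bD\preceq\mathbf M\preceq e^L\bD$, and
\[
d_1\Sg_N^{-1/2}\Phi_{P_n}(\bX)\Sg_N^{-1/2}=\frac1n\sum_{i=1}^n\frac{d_1\bw_i\bw_i^*}{\bw_i^*\mathbf M\bw_i}.
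\]
Since $p_1<1/m<1$, we have $p_2\ge(1-1/m)/N$. By \eqref{eq:vanish}, $d_2/d_1\ge c_0$ for some $c_0=c_0(N,m)>0$. Each summand has mean at least $e^{-L}\bI/N$, and its norm is at most
\[
\frac{e^L}{c_0}\cdot\frac{\|\bw\|^2}{|w_1|^2+|w_2|^2}.
\]
This bound is integrable, and its law depends on neither $\Sg_N$ nor $\bX$. Truncation and Chebyshev's inequality give a weak law of large numbers that is uniform in both. Together with the lower bound on the mean, this proves the claim.

Now let $\delta=m\varepsilon$ and $m'=m-\delta$. Choose $\zeta$ so small that $m_-=m'e^{-\zeta}$ and $m_+=m'e^\zeta+\delta$ lie in $(k,k+1)$. Put $\bX_-=\bS_{m_-}$ and $\bX_+=\bS(m'e^\zeta P+\delta Q)$. By Theorems~\ref{th:path} and~\ref{th:up},
\begin{equation}\label{eq:pm}
\frac{h(m_-)}{h(m)}\bS_m\preceq\bX_-\preceq\bX_+\preceq\frac{h(m_+)}{(1-\delta)^2h(m)}\bS_m .
\end{equation}
So $\bX_-$ and $\bX_+$ lie in a ball around $\bS_m$ whose radius $L$ depends on neither $\Sg_N$ nor $Q$. On the event \eqref{eq:event}, the measure $\mu_n=m'P_n+\delta Q$ satisfies $T_{\mu_n}(\bX_+)\preceq\bX_+$ and $\bX_-\preceq T_{\mu_n}(\bX_-)$, for every $Q$. By Lemma~\ref{lem:comp}, $\bS(\mu_n)$ exists and lies between $\bX_-$ and $\bX_+$. The stated bound follows from \eqref{eq:pm} and \eqref{eq:Hlow} when $\zeta$ is small enough.

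For optimality, fix $\Sg_N$ and $Q$, and let $\tilde\bS=\bS(m'P+\delta Q)$. For each $a>0$, the strong law of large numbers gives $T_{\mu_n}(a\tilde\bS)\to a\tilde\bS+(1-a)\bI$ almost surely. Lemma~\ref{lem:comp}, applied with $a$ slightly above and slightly below one, shows that $\bS(\mu_n)\to\tilde\bS$ almost surely. Any admissible constant is therefore at least $b(\varepsilon)$, which equals $\log H(\varepsilon)$ when $m<N-1$.

\end{document}
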